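# The price of confidence: Computational limits of high probability bounds for linear bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $d$-dimensional adversarial linear bandit with $k$ actions, exponential weights has regret $\tilde O(\sqrt{dT(v+\log(1/\delta))})$ with probability $1-\delta$, where $v=\min\{d,\log k\}$. We determine what it takes to attain such a guarantee efficiently. For affine losses and action sets with efficient linear optimization, the best coefficient of $\log(1/\delta)$ attainable in polynomial time equals, up to logarithms, the best quality to which the log determinant design problem can be solved in polynomial time.

We also prove that this coefficient is not always the statistical one. With $M\ge\mathrm{poly}(d,T)$ calls to a linear optimization oracle, and $\log M$ small compared with both $v$ and $\log(1/\delta)$, the minimax regret is $\min\{T,\sqrt{dTv\log(1/\delta)/\log M}\}$ up to a factor $O(\log T)$. On polytopes given by inequalities, no polynomial time learner matches exponential weights up to polylogarithmic factors at all confidence levels, unless NP = RP. The upper bounds hold against adaptive adversaries, and the lower bounds hold for i.i.d. losses. Up to logarithms, the gap opens only when $\delta$ is superpolynomially small.

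**Keywords:** Linear bandits, high probability bounds, optimal design, computational lower bounds.

## 1. Introduction

Fix a compact set $\mathcal A$ that spans $\mathbb R^d$ and has at most $k\le\infty$ elements, and put $v=\min\{d,\log k\}$. In each of $T\ge2$ rounds, an adversary who knows the past picks $y_t$ with $\max_{a\in\mathcal A}|\langle a,y_t\rangle|\le1$. The learner draws $a_t\in\mathcal A$ and sees only $\ell_t=\langle a_t,y_t\rangle$. We study the upper tail of

$$\mathrm{Reg}_T=\max_{u\in\mathcal A}\sum_{t=1}^T\langle a_t-u,y_t\rangle .$$

Call $\mathcal A$ *affine* if some $y_0$ satisfies $\langle a,y_0\rangle=1$ for all $a\in\mathcal A$. This amounts to letting the losses have an intercept.

Theorem 6 of Zimmert and Lattimore (2022), together with a covering argument, gives

$$\mathrm{Reg}_T=\tilde O\Big(\sqrt{dT\,(v+\log(1/\delta))}\Big)\quad\text{with probability }1-\delta. \tag{1}$$

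Those authors doubt that their exponential weights algorithm has an efficient implementation. They ask when their log determinant barrier can be implemented efficiently, and they leave a gap between efficient and inefficient learners. We show that these two issues are tied together, and that part of the gap cannot be removed.

**Contributions**

1. *The log determinant is unavoidable.* On affine sets with efficient linear optimization, regret $\tilde O(\sqrt{T(dv+\kappa\log(1/\delta))})$ is attainable in polynomial time if and only if approximate log determinant designs of quality $\tilde O(\kappa)$ are computable in polynomial time (Theorem 3). Exact designs have quality $d$.

2. *A tight trade-off between regret, confidence and oracle calls.* Suppose that $M\ge\mathrm{poly}(d,T)$ and that $\log M$ is small compared with $v$ and $\log(1/\delta)$. With $M$ oracle calls, the sum $v+\log(1/\delta)$ in (1) becomes the product $v\log(1/\delta)/\log M$ (Theorem 4). For general action sets, $\delta=e^{-d}$ and $d^3\le T\le \mathrm{poly}(d)$, the oracle-efficient rate is therefore $\tilde\Theta(d^{3/2}\sqrt T)$, whereas (1) is $\tilde O(d\sqrt T)$. For $\delta\ge1/\mathrm{poly}(T)$, our algorithm attains (1) with polynomially many calls.

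3. *Hardness without oracles.* Unless NP = RP, no polynomial time learner attains (1) for all $\delta$ on explicitly given polytopes, even against i.i.d. losses (Theorem 5).

**Related work** Lee et al. (2020) and Zimmert and Lattimore (2022) give efficient high probability bounds for general action sets. Efficient learners with near-optimal high probability regret are known for paths in acyclic graphs (Maiti et al., 2025), $m$-sets (Bacchiocchi et al., 2026) and the ball (Mayo, 2026). In expectation, $\tilde O(d\sqrt T)$ is efficiently attainable against oblivious adversaries (Hazan and Karnin, 2016). Gopalan (2027) attains $O(d\sqrt T)$ in the stochastic case with one oracle call per round, using a Gaussian comparison. Dani et al. (2008) note that the optimistic action can be NP-hard to compute. That concerns one algorithm, while our lower bounds concern all of them.

| Source | Regret at confidence $1-\delta$ | Efficient |
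|---|---|---|
| Zimmert and Lattimore, exponential weights | $\sqrt{dT(v+\log(1/\delta))}$ | no |
| Zimmert and Lattimore, entropic barrier | $\sqrt{d^3T(d+\log(1/\delta))}$ | yes |
| Theorem 4 | $\sqrt{dTv\log(1/\delta)}$ | yes |

*Table 1: Upper bounds against adaptive adversaries, without logarithms in $d$ and $T$.*

We borrow several ideas.

- The use of a linear bias to cancel estimation error follows Zimmert and Lattimore (2022).
- Gaussian perturbations with a growing covariance, analysed through density ratios and an elliptical potential, are used by Wei (2026) to bound pseudo-regret.
- Gap-weighted designs appear in Foster et al. (2020) and Zhu et al. (2022). Designs computed from Gaussian oracle queries appear in Wagenmaker et al. (2021).
- Conditioning on a bad event is the transportation method of Marton (1996).
- Our lower bounds use a change of measure as in Gerchinovitz and Lattimore (2016), noise common to all actions as in Shamir (2015), and the hidden spike behind oracle lower bounds for the diameter (Brieden et al., 2001). Brieden (2002) proves inapproximability of norm maximization over polytopes.

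**Notation** Let $\mathcal X=\operatorname{conv}\mathcal A$ and $h(\theta)=\max_{a\in\mathcal A}\langle a,\theta\rangle$. The oracle returns a maximizer $a(\theta)$. The gap of $x$ is $\Delta_\theta(x)=\langle x,\theta\rangle+h(-\theta)$. Distributions $q$ on $\mathcal A$ have finite support, mean $\mu(q)$ and second moment $G(q)=\mathbb E_q[aa^\top]$. Both $g$ and $g'$ are independent standard Gaussian vectors, and $C$ is an absolute constant that may change between lines.

Algorithms use real arithmetic and can sample Gaussians, except in Theorem 5. With $\mathrm{poly}(d)$ oracle calls one finds *spanner coordinates*, in which $e_1,\dots,e_d\in\mathcal A\subset[-2,2]^d$ (Awerbuch and Kleinberg, 2004).

## 2. Main techniques

The minimizer of $d\,\mathbb E_q[\Delta_\theta]-\log\det G(q)$ satisfies the optimality condition

$$\|u\|^2_{G(q)^{-1}}\le d\,\big(1+\Delta_\theta(u)-\mathbb E_q[\Delta_\theta]\big)\qquad\text{for all }u\in\mathcal A .$$

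On an affine set, this problem is the log determinant step of Zimmert and Lattimore without the matrix bias and the exploration constraint. We relax its optimality condition.

**Definition 1** *A distribution $q$ is a $\kappa$-design at $\theta$ if*

$$\mathbb E_q[\Delta_\theta]\le1\qquad\text{and}\qquad\|u\|^2_{G(q)^{-1}}\le\kappa\,(1+\Delta_\theta(u))^2\quad\text{for all }u\in\mathcal A .$$

*A $\kappa$-solver of range $D\ge1$ takes $\delta'>0$ and $\theta$ with $\max_{\mathcal A}\Delta_\theta\le D$, and returns a $\kappa$-design with probability at least $1-\delta'$.*

The exact minimizer is a $d$-design. At $\theta=0$ no smaller value is possible.

Our second tool compares martingales with Gaussians. It is proved in Appendix A.

**Lemma 2** *Let $U$ be a finite sum of martingale differences in $\mathbb R^d$, each of norm at most $r$, whose conditional covariances satisfy $\sum_tA_t\preceq I/8$ almost surely. If $\phi$ is convex and $\Lambda$-Lipschitz, then*

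$$\mathbb E\phi(U)\le\mathbb E\phi(g)+2d\Lambda e^{-1/(200r^2)} .$$

### 2.1. Motivation: two kinds of estimation error

The usual analysis rewards every action for the variance of its loss estimate and takes a union bound. With a $\kappa$-design this would cost $\sqrt{\kappa T(v+\log(1/\delta))}$, which is too much. Instead, we condition on the event that the regret is large. The estimation error then splits into a drift and a martingale.

The drift is limited by a relative entropy of about $\log(1/\delta)$, and the $\kappa$-design pays for it. The martingale increments $\xi_t$ have covariances of order $Q_t$, say. With $V_t=V_1+\sum_{s<t}Q_s$, summation by parts gives

$$\sum_t\xi_t=V_1\sum_tV_t^{-1}\xi_t+\sum_sQ_s\sum_{t>s}V_t^{-1}\xi_t . \tag{2}$$

By Lemma 2, the $s$-th term is dominated by a multiple of $Q_sV_s^{-1/2}g$. The law of this Gaussian is known in round $s$. The learner can therefore test it with the oracle and cancel its effect with a linear bias.

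## 3. Algorithms and lower bounds

We state the three theorems first. The two reductions behind them follow in subsections.

**Theorem 3 (EQUIVALENCE)** *Consider a family of affine action sets, each described by $n\ge d$ bits, on which linear optimization takes polynomial time. Let $v$ and a number $\kappa\in[d,d^2]$ be given with each set. With $\tilde O$ hiding powers of $\log(nD)$ or $\log(nT)$, the following are equivalent.*

*(a) For every range $D$ there is an $\tilde O(\kappa)$-solver running in time $\mathrm{poly}(n,D,\log(1/\delta'))$.*

*(b) For all $T$ and $\delta$, a learner running in time $\mathrm{poly}(n,T,\log(1/\delta))$ has regret $\tilde O(\sqrt{T(dv+\kappa\log(2/\delta))})$ with probability $1-\delta$ against adaptive adversaries.*

*(c) For all $T$ and $\delta$, a learner with such a running time has regret $\tilde O(\sqrt{T(\mathrm{poly}(n)+\kappa\log(2/\delta))})$ with probability $1-\delta$ against i.i.d. losses.*

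So a learner for i.i.d. losses with a good tail can be converted into an adversarial learner with the same tail and the leading term of (1).

**Theorem 4 (ORACLE COMPLEXITY)** *There is an absolute constant $c_1$ such that the following hold for $\delta\le2^{-11}$ and learners that access $\mathcal A$ through at most $M$ oracle calls in total.*

*(a) If $M\ge T^{c_1}$, there is a learner running in time $M\cdot\mathrm{poly}(d,T)$ such that, against any adaptive adversary, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T\le C\sqrt{dT\log T\left(v+\log\frac T\delta+\frac{v\log(1/\delta)}{\log M}\right)} .$$

*(b) If $M\ge d\ge2$ and $v\ge c_1\log M$, then for every learner there are an affine set with at most $k$ actions, an oracle for it and i.i.d. losses such that, with probability greater than $\delta$,*

$$\mathrm{Reg}_T\ge\frac1C\min\left\{T,\sqrt{\frac{dTv\log(1/\delta)}{\log M\,\log T}}\right\}.$$

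In the next theorem the learner is a randomized Turing machine that reads observations to any precision it asks for.

**Theorem 5 (POLYTOPES)** *Fix $c\ge1$. Consider affine polytopes given by rational linear constraints of total size $n$. Suppose that for every such polytope and all $T,\delta$, a learner running in time $\mathrm{poly}(n,T,\log(1/\delta))$ has*

$$\mathrm{Reg}_T\le\sqrt{T\,(n^c+d\log(1/\delta))}\,\log^c(nT)$$

*with probability at least $1-\delta$ against i.i.d. losses. Then NP = RP.*

Theorem 3 is proved in this section. Theorems 4 and 5 are proved in Appendices C and D.

### 3.1. From designs to regret

**Proposition 6** *Let $\mathcal A$ be any action set and $\kappa\ge d$. Algorithm 1 makes $\mathrm{poly}(T)$ calls to the oracle and to a $\kappa$-solver of range $T^2$, and otherwise runs in polynomial time. Against any adaptive adversary, with probability at least $1-\delta$,*

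$$\mathrm{Reg}_T\le CB_0,\qquad B_0=\sqrt{T\log T\,\big(dv+\kappa\log(T/\delta)\big)} .$$

For a sufficiently large absolute constant $c_0$, set

$$\iota=c_0\log T,\qquad L=4v+\iota,\qquad\lambda=\iota+\log(1/\delta),\qquad J=\lceil2\log_2T\rceil,$$

$$\gamma=\sqrt{\kappa\lambda/T},\qquad\beta=\gamma/\sqrt J,\qquad\eta=\beta/(32\kappa).$$

We may assume $T\ge16dL$ and $\gamma\le1/2$, since otherwise any fixed action has regret at most $2T=O(B_0)$. The algorithm uses three subroutines, which are constructed in Appendix B. Each may fail with probability $\delta'$, at a cost polynomial in $\log(1/\delta')$.

**Lemma 7** *For $m\ge3$, the oracle yields a $Cd(1+v/m)$-solver of range $D$ at cost $e^m\mathrm{poly}(d,D)$. For $m=3$ and $\theta=0$, its output also satisfies $\mathbb Eh(G(q)^{-1/2}g)\le C\sqrt{d(v+1)}$.*

Let $q_0$ be the equal mixture of this last output and a $\kappa$-design at $0$. Choose coordinates so that $G(q_0)=I$. Gaussian expectations of convex functions increase with the covariance, so

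$$\|u\|^2\le2\kappa\le T\quad\text{for all }u\in\mathcal X,\qquad\mathbb Eh(g)\le C\sqrt{dL}. \tag{3}$$

**Lemma 8** *Let $TI\preceq V\preceq T^2I$, and let $\hat p$ be a distribution with mean $x$. In polynomial time, the oracle yields a distribution $q$, a vector $b$ and a number $\varepsilon>0$ such that, with $Q=G(q)^{-1}$ and $S=QV^{-1/2}$:*

*(a) $\varepsilon^2/4\le L\operatorname{Tr}(V^{-1}Q)\le1$, $\ \|\mu(q)-x\|_Q\le\varepsilon$ and $bb^\top\preceq Q$;*

*(b) $\|S\|\le1$;*

*(c) $\mathbb Eh(Sg-b)\le2\varepsilon+2/T-\langle b,x\rangle$.*

**Lemma 9** *Let $x\in\mathcal X$ and $0\prec Q\preceq TI$. With $\mathrm{poly}(T)$ solver calls one finds $q'$ and $b'$ such that $b'b'^\top\preceq Q$, $\ \|\mu(q')-x\|_Q\le2\beta J$ and*

$$4\eta\|u\|^2_{G(q')^{-1}}\le2\beta J+\langle b',u-x\rangle\qquad\text{for all }u\in\mathcal X .$$

> **Algorithm 1: Perturbed leader with two linear biases**
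>
> Set $\theta_1=0$ and $V_1=TI$. For $t=1,\dots,T$:
>
> 1. Let $\hat p_t$ be the empirical distribution of $\mathrm{poly}(T)$ independent copies of $a(\theta_t+V_t^{1/2}g)$, and let $x_t=\mu(\hat p_t)$.
> 2. Apply Lemma 8 to $(V_t,\hat p_t)$ to get $q_t,b_t,\varepsilon_t,Q_t,S_t$.
> 3. Apply Lemma 9 to $(x_t,Q_t)$ to get $q_t',b_t'$.
> 4. Draw $a_t\sim p_t=\gamma q_0+\frac{1-\gamma}2(q_t+q_t')$ and set $\hat y_t=G(p_t)^{-1}a_t\ell_t$.
> 5. Set $\theta_{t+1}=\theta_t-\hat y_t+12b_t+b_t'$ and $V_{t+1}=V_t+Q_t$.

**Proof** [PROPOSITION 6] Let $\bar x_t=\mathbb E_g\,a(\theta_t+V_t^{1/2}g)$. Call a run *successful* if no subroutine fails and $\|x_t-\bar x_t\|\le1/T$ for all $t$. Since $d$ and $\log(1/\delta)$ are at most $T$, polynomial sample sizes make this event have probability at least $1-\delta/2$. We work on successful runs.

**Step 1: Basic bounds** Lemma 8(b) gives $\|Q_t\|\le\|V_t\|^{1/2}$, so $\|V_{t+1}\|^{1/2}\le\|V_t\|^{1/2}+1/2$. By induction $V_t\preceq T^2I$ and $Q_t\preceq TI$, as the subroutines require.

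The matrix $E_t=V_t^{-1/2}Q_tV_t^{-1/2}$ has trace at most $1/L\le1$. Therefore

$$\sum_t\varepsilon_t^2\le8L\sum_t\log\det(I+E_t)\le8dL\log T,\qquad V_t^{-1}Q_tV_t^{-1}\preceq2\big(V_t^{-1}-V_{t+1}^{-1}\big). \tag{4}$$

In particular $\sum_t\varepsilon_t=O(B_0)$. By the tuning, $\sqrt{dLT}$, $\gamma T$, $\beta JT$ and $\lambda/\eta$ are also $O(B_0)$.

The matrix $G(p_t)$ dominates each of $\gamma I$, $G(q_t)/4$ and $G(q_t')/4$. The first of these and (3) give

$$\|\hat y_t\|\le\sqrt{2T/\lambda},\qquad|\langle u,\hat y_t\rangle|\le2\kappa/\gamma\quad\text{for all }u\in\mathcal X. \tag{5}$$

**Step 2: Conditioning** Let $\mathcal E$ be any set of successful runs with probability at least $\delta/2$. Write $\mathbb E'$ for expectation given $\mathcal E$. We will prove $\mathbb E'[\mathrm{Reg}_T]\le CB_0$. This suffices, because the set of successful runs with $\mathrm{Reg}_T>CB_0$ must then have probability less than $\delta/2$.

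Let $\mathcal G_t$ contain everything determined before $a_t$ is drawn, including $y_t$ and $p_t$, and let $\mathbb E_t'=\mathbb E'[\,\cdot\mid\mathcal G_t]$. Given $\mathcal E$ and $\mathcal G_t$, the action $a_t$ has a density $r_t$ with respect to $p_t$. Its relative entropy is $K_t=\mathbb E_{p_t}[r_t\log r_t-r_t+1]$. The chain rule gives

$$\mathbb E'\sum_tK_t\le\log(2/\delta)\le\lambda .$$

Let $\chi_t=\mathbb I\{r_t(a_t)\le2\}$. The function $r\log r-r+1$ is at least $(r-1)^2/3$ on $[0,2]$ and at least $r/6$ on $[2,\infty)$. Hence

$$\mathbb E_t'[1-\chi_t]\le6K_t,\qquad\mathbb E_{p_t}[(r_t\chi_t-1)^2]\le3K_t .$$

The first inequality yields

$$\mathbb E'\sum_t(1-\chi_t)\frac{2\kappa}\gamma\le12\gamma T. \tag{6}$$

Define $\bar y_t=\mathbb E_t'[\chi_t\hat y_t]$ and $\xi_t=\chi_t\hat y_t-\bar y_t$. Then

$$\mathbb E_t'[\xi_t\xi_t^\top]\preceq\mathbb E_t'[\chi_t\hat y_t\hat y_t^\top]\preceq2G(p_t)^{-1}\preceq8Q_t. \tag{7}$$

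The drift is $\bar y_t-y_t=\mathbb E_{p_t}[(r_t\chi_t-1)\hat y_t]$. By Cauchy–Schwarz and Lemma 9, for all $u\in\mathcal X$,

$$|\langle u,\bar y_t-y_t\rangle|\le\sqrt{3K_t}\,\|u\|_{G(p_t)^{-1}}\le\frac{K_t}\eta+2\beta J+\langle b_t',u-x_t\rangle. \tag{8}$$

Since $h$ is subadditive,

$$h\Big(-\sum_ty_t\Big)\le h(\theta_{T+1})+h\Big(\sum_t(\xi_t-12b_t)\Big)+\sum_th(\bar y_t-y_t-b_t')+\sum_t(1-\chi_t)h(\hat y_t). \tag{9}$$

By (5), (6) and (8), the last two sums together have expectation at most $O(B_0)-\mathbb E'\sum_t\langle b_t',x_t\rangle$.

**Step 3: The martingale** Put $V_0=V_1$ and $U_s=\frac1{12}V_s^{1/2}\sum_{t>s}V_t^{-1}\xi_t$. By (2),

$$h\Big(\sum_t(\xi_t-12b_t)\Big)\le12\sqrt T\,h(U_0)+12\sum_{s=1}^Th(S_sU_s-b_s).$$

By (4) and (7), the conditional covariances of the increments of $U_s$ sum to at most $\frac{16}{144}I\preceq I/8$. By (5), the increments have norm at most $\lambda^{-1/2}$.

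The function $w\mapsto h(S_sw-b_s)$ is convex, $\sqrt T$-Lipschitz and determined before these increments are drawn. The same is true of $h$. Lemma 2 thus applies conditionally to each term, with error at most $1/T$. Using (3) and Lemma 8(c),

$$\mathbb E'h\Big(\sum_t(\xi_t-12b_t)\Big)\le O(B_0)-12\,\mathbb E'\sum_t\langle b_t,x_t\rangle. \tag{10}$$

**Step 4: The perturbed leader** Let $\Phi_t=\mathbb E_gh(\theta_t+V_t^{1/2}g)$. Then $\Phi_1=O(B_0)$ by (3), and $h(\theta_{T+1})\le\Phi_{T+1}$ by Jensen's inequality. Fix $t$ and define

$$F(w)=\mathbb E_gh\big(\theta_t+V_t^{1/2}(w+g)\big),\qquad H=\nabla^2F(0),$$

$$\nu_t=-\chi_t\hat y_t+12b_t+b_t',\qquad w_t=V_t^{-1/2}\nu_t .$$

By (5),

$$\Phi_{t+1}\le\mathbb E_{g'}F\big(w_t+E_t^{1/2}g'\big)+(1-\chi_t)\frac{2\kappa}\gamma .$$

We have $\nabla F(0)=V_t^{1/2}\bar x_t$, $\|w_t\|\le15/\sqrt\iota$ and $\operatorname{Tr}E_t\le1/\iota$. Apply the upper bound of Lemma 12 (Appendix A) with $\rho=\sqrt\iota/15$ and Lipschitz constant $T^{3/2}$. Since $\mathbb Ee^{2\rho\|E_t^{1/2}g'\|}\le C$, Cauchy–Schwarz gives

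$$\mathbb E_{g'}F\big(w_t+E_t^{1/2}g'\big)\le\Phi_t+\langle\bar x_t,\nu_t\rangle+C\big(w_t^\top Hw_t+\operatorname{Tr}(HE_t)+1/T\big).$$

By (7) and the bounds on $b_t$ and $b_t'$, we have $\mathbb E_t'[w_tw_t^\top]\preceq CE_t$. Gaussian integration by parts and Lemma 8(c) give

$$\operatorname{Tr}(HE_t)=\mathbb E_g\big\langle a(\theta_t+V_t^{1/2}g),S_tg\big\rangle\le\mathbb E_gh(S_tg-b_t)+\langle b_t,\bar x_t\rangle\le2\varepsilon_t+\frac3{\sqrt T}.$$

Because $\|\nu_t\|\le14\sqrt T$, replacing $\bar x_t$ by $x_t$ costs at most $14/\sqrt T$ per round. Summing over $t$ and using (6),

$$\mathbb E'h(\theta_{T+1})\le O(B_0)+\mathbb E'\sum_t\langle x_t,-\bar y_t+12b_t+b_t'\rangle. \tag{11}$$

**Step 5: Combining** Insert (10) and (11) into (9). Both biases cancel, which leaves

$$\mathbb E'[\mathrm{Reg}_T]\le O(B_0)+\mathbb E'\sum_t\big(\ell_t-\langle x_t,\bar y_t\rangle\big).$$

Three estimates bound the last sum.

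- By Pinsker's inequality, $\mathbb E_t'\ell_t\le\langle\mu(p_t),y_t\rangle+\sqrt{2K_t}$.
- Since $\|y_t\|_{G(q_t)}\le1$, Lemmas 8 and 9 give $\langle\mu(p_t)-x_t,y_t\rangle\le2\gamma+\varepsilon_t+2\beta J$.
- By (8) at $u=x_t$, we have $\langle x_t,y_t-\bar y_t\rangle\le K_t/\eta+2\beta J$.

Each error term sums to $O(B_0)$ in expectation. ∎

### 3.2. From regret to designs

Let $\mathcal A$ be affine and set $\sigma^{-2}=32\log(16T)$. Call $y$ *small* if $|\langle a,y\rangle|\le1/8$ on $\mathcal A$. For small $y$, let $\mathbb P_y$ be the law of the learner's random bits and observations when $y_t=y+\bar\zeta_ty_0$. Here the $\zeta_t$ are i.i.d. $N(0,\sigma^2)$, and $\bar\zeta_t$ is $\zeta_t$ clipped to $[-1/2,1/2]$. These losses are admissible, and the noise cancels in the regret.

**Lemma 10** *Let $\delta\le2^{-11}$ and let $y,y'$ be small. Suppose that $\mathbb P_y(\mathcal E)\ge1/2$ and that $\sum_t\langle a_t,y-y'\rangle^2\le\frac{\sigma^2}2\log(1/\delta)$ on $\mathcal E$. Then $\mathbb P_{y'}(\mathcal E)>\delta$.*

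**Proof** Work under $\mathbb P_y$ and put $s_t=\langle a_t,y-y'\rangle$. With probability at least $7/8$, all $|\zeta_t|<1/4$. The variable $W=\exp\big(\sigma^{-2}\sum_t(\zeta_ts_t-s_t^2/2)\big)$ has mean one, so $W\le8$ with probability at least $7/8$.

The intersection of these two events with $\mathcal E$ has probability at least $1/4$. On it, neither model clips, so the likelihood ratio of $\mathbb P_{y'}$ to $\mathbb P_y$ is $W^{-1}\exp(-\sigma^{-2}\sum_ts_t^2)\ge\sqrt\delta/8$. Thus $\mathbb P_{y'}(\mathcal E)\ge\sqrt\delta/32>\delta$. ∎

**Proposition 11** *Let $\mathcal A$ be affine and $\delta\le2^{-11}$. Suppose a learner has $\mathrm{Reg}_T\le B$ with probability at least $1-\delta$ against all i.i.d. losses, where $0<B\le T/(48dD^{3/2})$. Then $\mathrm{poly}(d,D,\log(1/\delta'))$ simulations of the learner and oracle calls give a $\kappa$-solver of range $D$ with*

$$\kappa=C\left(1+\frac{B^2\log T}{T\log(1/\delta)}\right).$$

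**Proof** Use spanner coordinates and write $\Delta=\Delta_\theta$. Let $\epsilon=2B/T$, and choose $y$ with $\langle a,y\rangle=\epsilon\Delta(a)$ on $\mathcal A$.

**Step 1: The design** Simulate the learner repeatedly under $\mathbb P_y$ and keep the runs with regret at most $B$. Their average gap is at most $1/2$. Let $q$ put mass $1-1/(2D)$ uniformly on the plays of the kept runs, and mass $1/(2D)$ uniformly on $e_1,\dots,e_d$. Then $\mathbb E_q[\Delta]\le1$.

By Hoeffding's inequality applied entrywise, polynomially many runs ensure that $G(q)\succeq\bar G/4$ with probability $1-\delta'$, where

$$\bar G=\mathbb E_y\Big[\mathbb I\{\mathrm{Reg}_T\le B\}\frac1T\sum_ta_ta_t^\top\Big]+\frac I{dD}.$$

**Step 2: The alternative** Fix $u\in\mathcal A$ with $\Lambda=\|u\|^2_{\bar G^{-1}}\ge16$. Define

$$w=\bar G^{-1}u/\Lambda,\qquad s=2\epsilon(1+\Delta(u)),\qquad y'=y-sw .$$

Then $\langle u,w\rangle=1$, $\|w\|_{\bar G}^2=1/\Lambda$ and $|\langle a,w\rangle|\le d\sqrt D/2$ on $\mathcal A$. Hence $|\langle a,y'\rangle|\le3\epsilon dD^{3/2}\le1/8$, and $y$ is small too.

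By Markov's inequality, the event $\mathcal E=\{\sum_t\langle a_t,w\rangle^2\le4T/\Lambda\}$ has $\mathbb P_y(\mathcal E)\ge3/4-\delta\ge1/2$. On $\mathcal E$ the average of $\langle a_t,w\rangle$ is at most $1/2$. The regret under $y'$ against $u$ is then at least $T(s/2-\epsilon\Delta(u))=2B$.

So $\mathbb P_{y'}(\mathcal E)\le\delta$, and Lemma 10 forces $4Ts^2/\Lambda>\frac{\sigma^2}2\log(1/\delta)$. Rearranging gives the claim. ∎

**Proof** [THEOREM 3] Proposition 6 shows that (a) implies (b), and (b) clearly implies (c). Given (c), take $\log(1/\delta)\ge8$ to be a polynomial in $n$ that exceeds the $\mathrm{poly}(n)$ term. Then $B^2/(T\log(1/\delta))=\tilde O(\kappa)$. For $T$ a large enough polynomial in $n$ and $D$, Proposition 11 applies and gives (a). ∎

## 4. Discussion

The two terms of (1) have different computational costs. Linear optimization suffices for $\sqrt{dTv}$. On affine sets, $\sqrt{dT\log(1/\delta)}$ requires an approximate log determinant design, whatever algorithm is used.

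The bounds of Theorem 4 differ by a factor $\log T$ in the range where they match. We have not optimized the polynomial running time, which is large. It also remains open whether the gap for explicit polytopes is polynomial in $d$, as it is for oracles. Theorem 5 only excludes polylogarithmic factors.

## Appendix A. Gaussian smoothing

**Lemma 12** *Let $\phi$ be convex and $\Lambda$-Lipschitz. Put $F(w)=\mathbb E\phi(w+g)$, $H=\nabla^2F(0)$ and $D_F(w)=F(w)-F(0)-\langle\nabla F(0),w\rangle$. For $\rho>0$ and $\alpha=\Lambda e^{-\rho^2/2}$,*

$$\tfrac12e^{-\rho\|w\|}w^\top Hw-\alpha\|w\|^2\le D_F(w)\le e^{\rho\|w\|}\big(\tfrac12w^\top Hw+\alpha\|w\|^2\big).$$

**Proof** Let $\varphi$ be the standard normal density. Along the unit direction of $w$, the second derivative of $F$ at distance $s$ is $\int\varphi(z-s)\,\pi(dz)$, for a positive measure $\pi$ of mass at most $2\Lambda$. We claim that

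$$\varphi(z-s)\le e^{\rho|s|}\big(\varphi(z)+e^{-\rho^2/2}\big).$$

For $|z|\le\rho$, this follows by expanding the square. For $|z|>\rho$, it follows from $(z-s)^2/2\ge\rho|z-s|-\rho^2/2\ge\rho^2/2-\rho|s|$.

Exchanging $z$ and $z-s$ gives $\varphi(z-s)\ge e^{-\rho|s|}\varphi(z)-e^{-\rho^2/2}$. Integrate both bounds against $\pi$ and apply Taylor's theorem. ∎

**Proof** [LEMMA 2] Write $U=\sum_t\zeta_t$ and define

$$\Sigma_t=I-4\sum_{j\le t}A_j\succeq I/2,\qquad\Psi_t=\mathbb E_g\phi\Big(\sum_{j\le t}\zeta_j+\Sigma_t^{1/2}g\Big).$$

Then $\Psi_0=\mathbb E\phi(g)$, and the final $\Psi_t$ is at least $\phi(U)$.

Condition on the past before $\zeta_t$. Apply Lemma 12 to $w\mapsto\phi(\sum_{j<t}\zeta_j+\Sigma_t^{1/2}w)$ with $\rho=1/(10r)$. The vector $w=\Sigma_t^{-1/2}\zeta_t$ is centred and has norm at most $\sqrt2r$. Let $A$ be its covariance, and let $w'\sim N(0,4A)$. Then $\Psi_t=F(w)$ and $\Psi_{t-1}=\mathbb EF(w')$.

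The upper bound of Lemma 12 gives $\mathbb ED_F(w)\le\operatorname{Tr}(HA)+2\alpha\operatorname{Tr}A$. By Cauchy–Schwarz and Gaussian fourth moments,

$$\rho\,\mathbb E\big[\|w'\|\,w'^\top Hw'\big]\le\rho\sqrt{24}\,r\cdot4\operatorname{Tr}(HA)\le2\operatorname{Tr}(HA).$$

Using $e^{-x}\ge1-x$ in the lower bound, we get $\mathbb ED_F(w')\ge\operatorname{Tr}(HA)-4\alpha\operatorname{Tr}A$.

So $\Psi$ increases in conditional expectation by at most $6\alpha\operatorname{Tr}A\le12\alpha\operatorname{Tr}A_t$. These increments sum to at most $2d\alpha$. ∎

## Appendix B. The three subroutines

Lemmas 7 and 8 use the same Frank–Wolfe scheme. At the current $q$, we look for a *violator* of an approximate optimality condition, first in a fixed pool and then among $N$ fresh random oracle answers, called *probes*. If we find a violator $u$, we move to $(1-\tau)q+\tau\delta_u$, where $\delta_u$ is the point mass at $u$. Otherwise we stop.

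If there are at most $N_0$ iterations, take $N=\lceil e^m\log(N_0/\delta')\rceil$. Then, except with probability $\delta'$, a fresh probe at the final $q$ is a violator with probability at most $e^{-m}$.

We also use the following fact. For any fixed matrix $S$, with probability at least $1-e^{-m}$,

$$\langle u,Sg\rangle\le\sqrt{4(v+m)}\,\|S^\top u\|\qquad\text{for all }u\in\mathcal A. \tag{12}$$

This is a union bound if $v=\log k$, and a tail bound for $\|g\|$ if $v=d$.

**Proof** [LEMMA 7] Use spanner coordinates and write $\Delta=\Delta_\theta$ and $Q=G(q)^{-1}$. Minimize $2d\,\mathbb E_q[\Delta]-\log\det G(q)$, starting from the uniform distribution on $e_1,\dots,e_d$. Call $u$ a violator if

$$\|u\|_Q^2>2d\,\big(1+\Delta(u)-\mathbb E_q[\Delta]\big).$$

The pool consists of one action with gap zero. A probe is $a(Q^{1/2}g-R\theta)$, where $R=\sqrt{8d(v+m)}$.

A step towards $u$ changes the objective by

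$$2d\tau(\Delta(u)-\mathbb E_q[\Delta])-(d-1)\log(1-\tau)-\log(1-\tau+\tau\|u\|_Q^2).$$

Replacing $\|u\|_Q^2$ by its minimum with $4dD$ can only increase this expression. For a violator, the resulting function has derivative at most $-d$ at zero and second derivative at most $68d^2D^2$ on $[0,1/2]$. So $\tau=1/(68dD^2)$ gains at least $1/(136D^2)$. The objective starts at most at $2dD+d\log d$ and is at least $-d\log4$. Hence there are $\mathrm{poly}(d,D)$ iterations.

At termination, the pool action certifies $\mathbb E_q[\Delta]\le1$. The probe maximizes $\langle u,Q^{1/2}g\rangle-R(1+\Delta(u))$. If it is not a violator and (12) holds, then this maximum is nonpositive. So, with probability at least $1-2e^{-m}$ over $g$,

$$\langle u,Q^{1/2}g\rangle\le R\,(1+\Delta(u))\qquad\text{for all }u\in\mathcal A .$$

For fixed $u$, the left side is $N(0,\|u\|_Q^2)$. Its upper $2e^{-m}$-quantile is at least $\sqrt m\,\|u\|_Q/C$, which proves the first claim.

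For $\theta=0$ and $m=3$, the function $g\mapsto h(Q^{1/2}g)$ is therefore $CR$-Lipschitz, and its median is at most $R$. Gaussian concentration bounds its mean by $CR$. ∎

**Proof** [LEMMA 8] With $z=\mu(q)-x$, minimize

$$f(q)=L\operatorname{Tr}(V^{-1}Q)+\|z\|_Q^2,$$

starting from $q=\frac78\hat p+\frac18q_0$. At this point $Q\preceq8I$ and $G(q)\succeq7zz^\top$, so $f\le8dL/T+1/7\le1$. The derivative of $f$ towards $\delta_u$ is $f-\Gamma(u)$, where

$$\Gamma(u)=L\|S^\top u\|^2+\langle Qz,u\rangle^2-2\langle Qz,u-\mu(q)\rangle .$$

Call $u$ a violator if $\Gamma(u)>3f/2$. The pool is the union of the supports of $\hat p$ and $q_0$. Set $\varepsilon=\sqrt f$ and $b=Qz/\varepsilon$. A probe is $a(Sg-b)$, and we take $m=3\log T$.

While $f\le1$, we have $T^{-2}I\preceq G(q)\preceq TI$ and hence $f\ge T^{-3}$. Towards a violator, the derivative is thus at most $-T^{-3}/2$. The second derivative is at most $\mathrm{poly}(T)$ for $\tau\le1/2$. A step of inverse polynomial length makes inverse polynomial progress, so there are $\mathrm{poly}(T)$ iterations. Now consider the final $q$.

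(a) Averaging $\Gamma\le3f/2$ over $\hat p$ gives $2\|z\|_Q^2\le3f/2$. Hence $L\operatorname{Tr}(V^{-1}Q)\ge f/4$. The other claims follow from $\|z\|_Q^2\le f\le1$.

(b) We have $s^2-2s\ge-1$ for all real $s$, and $|\langle Qz,\mu(q)\rangle|\le\|z\|_Q\le1$. So every non-violator has $L\|S^\top u\|^2\le9/2$. Averaging over $q_0$ gives $\operatorname{Tr}(SS^\top)\le9/(2L)\le1$.

(c) Since $\langle b,z\rangle\ge0$, a non-violator satisfies $L\|S^\top u\|^2\le\frac32\varepsilon^2+2\varepsilon\langle b,u-x\rangle$. Therefore

$$\sqrt L\,\|S^\top u\|\le\frac{L\|S^\top u\|^2}{2\varepsilon}+\frac\varepsilon2\le2\varepsilon+\langle b,u-x\rangle .$$

Apply this to the probe and use (12), noting that $L\ge4(v+m)$. The variable $\psi=(h(Sg-b)+\langle b,x\rangle-2\varepsilon)_+$ is then nonzero with probability at most $p=2T^{-3}$.

As a function of $g$, it is $\sqrt T$-Lipschitz. Cauchy–Schwarz and the Gaussian Poincaré inequality give $(\mathbb E\psi)^2\le p\,\mathbb E\psi^2\le p\,(T+(\mathbb E\psi)^2)$. Hence $\mathbb E\psi\le2/T$. ∎

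**Proof** [LEMMA 9] Let $\mathcal B=\{b:bb^\top\preceq Q\}$. For $b\in\mathcal B$ and $\theta=b/\beta$, the gaps are at most $2T/\beta\le T^2$.

Define $q_b$ by giving weight $2^{-j}$ to a $\kappa$-design at $2^{-j}\theta$ for $j=1,\dots,J$, and the remaining weight to an action with gap zero. For a given $u$, use the smallest $j\ge1$ with $2^j\ge\Delta_\theta(u)$. This shows that $\|u\|^2_{G(q_b)^{-1}}\le8\kappa(1+\Delta_\theta(u))$. In terms of $b$,

$$\mathbb E_{q_b}[\Delta_b]\le\beta J,\qquad4\eta\|u\|^2_{G(q_b)^{-1}}\le\beta+\Delta_b(u)\quad\text{for all }u\in\mathcal A. \tag{13}$$

Run online gradient ascent on $\mathcal B$, which is the unit ball of $\|\cdot\|_{Q^{-1}}$. At the iterate $b_i$, use the gain $b\mapsto\langle b,\mu(q_{b_i})-x\rangle$. The gradients have dual norm at most $2T$, so the average regret is at most $\beta$ after $N=\mathrm{poly}(T)$ steps.

Let $q'$ and $b'$ be the averages of the $q_{b_i}$ and the $b_i$. By (13), the $i$-th gain is at most $\beta J-\Delta_{b_i}(x)$. Hence

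$$\|\mu(q')-x\|_Q+\frac1N\sum_i\Delta_{b_i}(x)\le\beta(J+1).$$

Both terms on the left are nonnegative, which gives the bound on the mean.

Finally, average the second inequality of (13) over $i$. Matrix inversion is convex and $\Delta_{b_i}(u)=\Delta_{b_i}(x)+\langle b_i,u-x\rangle$, so

$$4\eta\|u\|^2_{G(q')^{-1}}\le\beta(J+2)+\langle b',u-x\rangle .$$

Since $J\ge2$, this proves the claim on $\mathcal A$. Convexity extends it to $\mathcal X$. ∎

## Appendix C. Proof of Theorem 4

**Upper bound** Apply Proposition 6 with the solver of Lemma 7 and $m=\frac12\log M$. The number of oracle calls is $\sqrt M\,\mathrm{poly}(T)\le M$. Substitute $\kappa=Cd(1+v/m)$ and use $\log T\le\log M$.

**Lower bound, Step 1: The visible actions** Let $n=d-1$ and $s=\min\{n,\lfloor\log_5((k-1)/n)\rfloor\}$. For large $c_1$, the assumptions give $s\ge v/4$ and

$$\rho:=\sqrt{\frac s{16\log(16M)}}\ge2 .$$

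Split the $n$ coordinates into $\lceil n/s\rceil$ blocks of size at most $s$. Take a $1/2$-net of size at most $5^s$ in the unit sphere of each block, and let $Z$ be their union. Then $|Z|\le k-1$, and

$$\max_{z\in Z}\langle z,\theta\rangle\ge\|\theta\|\sqrt{s/(8n)}\qquad\text{for all }\theta\in\mathbb R^n .$$

Run the learner on $\mathcal A_0=\{1\}\times Z$ under $\mathbb P_0$, and write $a_t=(1,z_t)$. We ignore the first coordinate of each query, as it does not affect the set of maximizers.

**Step 2: The hidden action** Let $\omega$ be a uniform unit vector, independent of this run. Say that a query $\theta$ *detects* $\omega$ if $\rho\langle\omega,\theta\rangle>\max_Z\langle z,\theta\rangle$. The spherical cap bound $\mathbb P(\langle\omega,\theta\rangle>r\|\theta\|)\le e^{-nr^2/2}$ shows that each query detects $\omega$ with probability at most $1/(16M)$. Also, $\mathbb E\sum_t\langle z_t,\omega\rangle^2=T/n$.

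By a union bound and Markov's inequality, there is a fixed $\omega$ for which

$$\mathcal E=\Big\{\text{no query detects }\omega\ \text{ and }\ \sum_t\langle z_t,\omega\rangle^2\le4T/n\Big\}$$

has $\mathbb P_0(\mathcal E)\ge1/2$.

**Step 3: Change of measure** Let $y'=(0,-\epsilon\omega)$, where

$$\epsilon=\min\left\{\frac1{8\rho},\ \sigma\sqrt{\frac{n\log(1/\delta)}{8T}}\right\}.$$

Lemma 10, applied on $\mathcal A_0$, gives $\mathbb P_{y'}(\mathcal E)>\delta$.

Now add the action $(1,\rho\omega)$, and let the oracle return it only when it is strictly best. The vector $y'$ remains small. On $\mathcal E$ the oracle's answers do not change, so neither does the run. The regret against the added action is then at least $\epsilon T(\rho-1)\ge\epsilon T\rho/2$, which is the stated bound. ∎

## Appendix D. Proof of Theorem 5

A label cover instance is a bipartite multigraph with a map $\pi_e$ from left labels to right labels on each edge $e$. A labelling satisfies $e$ if $\pi_e$ sends the label of its left endpoint to that of its right endpoint.

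We use the following theorem of Dinur and Steurer (2014). For every constant $c'$, it is NP-hard to distinguish satisfiable instances of size $n$ from those in which no labelling satisfies more than a fraction $\epsilon=\log^{-c'}n$ of the edges. Take $c'=2c+3$, and let $m$ be the number of edges.

**Step 1: Designs from the learner** Apply Proposition 11 at $\theta=0$, with $\delta$ and $T$ chosen as in the proof of Theorem 3. For any affine polytope of size $\mathrm{poly}(n)$ whose span has dimension $d$, we obtain in randomized polynomial time a distribution $q$ such that

$$\langle u,w\rangle^2\le\alpha d\;\mathbb E_{a\sim q}\langle a,w\rangle^2\quad\text{for all actions }u\text{ and vectors }w, \tag{14}$$

where $\alpha=O(\log^{2c+1}n)$. The span and the spanner are computed by linear programming. The simulation only needs clipped Gaussians to polynomially many bits, and these can be sampled with negligible error.

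**Step 2: The polytopes** A point $x\in P$ consists of a probability vector over labels for each vertex, and a vector $x_e$ for each edge. We require $x_e$ to equal both the vector at the right endpoint and the image under $\pi_e$ of the vector at the left endpoint. These constraints are linear, and $P$ is affine. Let $N$ be the number of coordinates and $I_0$ the set of edge coordinates.

Drawing labels independently from $x$ satisfies $e$ with probability $\|x_e\|^2$. Call $x\in P$ a *certificate* if $\sum_{i\in I_0}x_i^2>\epsilon m$. Negative instances have no certificate. Satisfiable instances have a binary point $x^*\in P$ with exactly $m$ ones in $I_0$.

For nonempty $I\subseteq I_0$, define

$$P_I=\big\{(x,z):x\in P,\ |z_{ij}|\le x_i\text{ for all }i\in I,\ 1\le j\le N\big\}.$$

Its span has dimension at most $2N|I|$.

**Step 3: Pruning** Reject if $P$ is empty. Otherwise start with $I=I_0$ and repeat the following while $I$ is nonempty.

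1. Compute a distribution $q$ on $P_I$ satisfying (14).
2. Accept if the $x$-part of a point in its support is a certificate.
3. Otherwise, remove from $I$ the $\lceil|I|/2\rceil$ indices with the smallest $\mathbb E_q[x_i^2]$.

Reject when $I$ is empty. There are at most $1+\log_2N$ iterations, and negative instances are never accepted.

Suppose the instance is satisfiable, every design satisfies (14), and no certificate is found. Each removed index then has $\mathbb E_q[x_i^2]\le2\epsilon m/|I|$. Say that $r$ of the indices removed in one iteration have $x_i^*=1$.

Let $w$ have independent random signs in the corresponding $Nr$ coordinates $z_{ij}$, and zeros elsewhere. The point $u=(x^*,0)+w$ belongs to $P_I$. Averaging (14) over the signs gives

$$(Nr)^2\le\alpha\cdot2N|I|\cdot Nr\cdot\frac{2\epsilon m}{|I|},\qquad\text{so}\qquad r\le4\alpha\epsilon m .$$

All $m$ ones are eventually removed. Hence $1\le4\alpha\epsilon(1+\log_2N)=O(1/\log n)$, which is false for large $n$. Satisfiable instances are therefore accepted with high probability, and NP = RP. ∎
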